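\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\numberwithin{equation}{section}

\newcommand{\XX}{{\mathfrak X}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pn}{{\mathbb P}_n}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\tot}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corr}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}

\title[Markovian stick-breaking posteriors]{On Markovian stick-breaking posteriors, matrix scaling, and credible intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Markovian stick-breaking prior replaces the i.i.d. atoms of the Dirichlet process by a stationary Markov chain. Lippitt and Sethuraman wrote its posterior moments as ratios of sums over orderings of the data. We show that the posterior is governed by a convex scaling problem whenever the normalized resolvent densities of the chain, at all pairs of observations, lie in an interval $[1/\kappa,\kappa]$. For fixed $\kappa$, uniformly in the data and the state space, scaling gives the marginal likelihood up to a constant factor, an exact sampler of the latent ordering in expected polynomial time, and a normal approximation to the posterior of each bounded linear functional. This covers every fixed finite irreducible network with strength at least proportional to the sample size, and tridiagonal priors of fixed bandwidth on any number of bins.

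For a fixed prior with a continuous positive transition density on a compact space, and i.i.d. data from a nonatomic law, the limit is explicit. The posterior is centered at the empirical mean. Its variance is two thirds of the sampling variance plus one third of the asymptotic variance of a Markov chain defined by a Schr\"odinger bridge. Thus the Bernstein--von Mises theorem can fail, but a $95\%$ credible interval has limiting coverage at least $89\%$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ be a probability measure on a space $\XX$, and let $\theta>0$. A draw from the Dirichlet process \cite{Ferguson} can be written as $\nu=\sum_i P_i\delta_{T_i}$, with GEM$(\theta)$ weights $P_i$ and i.i.d. atoms $T_i$ of law $\mu$ \cite{JS}. Two facts account for much of its use in statistics. Its posterior can be computed. Also, the posterior of $\sqrt n(\nu-\Pn)$, where $\Pn$ is the empirical measure, has the same limit as the empirical process \cite{Lo}. By this Bernstein--von Mises theorem, credible intervals are asymptotically confidence intervals.

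Dietz, Lippitt and Sethuraman \cite{DLS} took the atoms to be a stationary Markov chain with kernel $Q$. Lippitt and Sethuraman \cite{LS} proposed the resulting law as a prior for histograms, in which the generator $G=\theta(Q-I)$ says which categories should have similar mass. They set out to find the posterior, and to understand what the Markov structure does to inference. They obtained the posterior moments, and consistency for a fixed prior on a finite space. Each moment is a ratio of sums over the orderings of the data, and their experiments use at most six observations. A recursion over subsamples shortens the sums, but is still exponential in the number of observed categories.

We find counterparts of both facts above for Markovian stick-breaking priors. Our hypothesis is that the densities of the resolvents $(I-G/s)^{-1}$, $0<s\le n$, suitably normalized, lie in $[1/\kappa,\kappa]$ at all pairs of observations. No sampling model is assumed. We show that the sum over orderings can then be replaced by one product of matrices, which describes a Markov chain on the observations, scaled to visit each of them once on average. For fixed $\kappa$, this `balanced chain' gives the marginal likelihood up to a constant factor, and a normal approximation to the posterior of $\int f\,d\nu$ for bounded $f$. It also leads to an exact sampler in expected polynomial time (Theorem \ref{thm_main}). The underlying Theorem \ref{thm_scaling}, on Hamiltonian paths whose bounded edge weights depend on the position along the path, may be of separate interest.

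The normal approximation shows that the Markov structure need not be forgotten as data accumulate. Fix a prior whose transition density is continuous and positive on a compact space, and let the data be i.i.d. from a nonatomic law $P_0$. Then the posterior of $\sqrt n\int f\,d(\nu-\Pn)$ tends to a centered normal law with variance
$$\tfrac23\Var_{P_0}(f)+\tfrac13\varsigma^2(f).$$
Here $\varsigma^2(f)$ is the asymptotic variance of $f$ along the Markov chain obtained by scaling $Q$ to have stationary law $P_0$ (Theorem \ref{thm_bvm}). When $P_0$ has full support, the Dirichlet process is the only such prior with a symmetric transition density which satisfies the Bernstein--von Mises theorem.

Section \ref{def_sec} gives the definitions and Section \ref{res_sec} the results. In Section \ref{use_sec} we check the hypothesis for several types of generators, describe its limits, and discuss earlier work. The three theorems are proved in Sections \ref{pf1}, \ref{pf2} and \ref{pf3}.

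\section{Definition of the prior, its bridges, and the balanced chain}
\label{def_sec}

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $\nu(f)=\int f\,d\nu$. Let $\XX$ be a Polish space with a probability measure $\mu$. Let $q\ge0$ be a measurable function on $\XX^2$ whose integral against $\mu$ in either variable is identically $1$. Put $Q(x,dy)=q(x,y)\mu(dy)$ and $G=\theta(Q-I)$. On a countable space, $q(x,y)=Q_{xy}/\mu_y$ gives all the generators of \cite{LS}.

\begin{defi}[MSB$(G)$]
Let $(T_i)_{i\ge1}$ be a Markov chain with kernel $Q$ and initial law $\mu$. Independently, let $(P_i)_{i\ge 1}$ be the lengths obtained by successively breaking i.i.d. Beta$(1,\theta)$ fractions off what remains of a unit stick. The prior MSB$(G)$ is the law of $\nu=\sum_iP_i\delta_{T_i}$.
\end{defi}

Let $(X_t)_{t\geq 0}$ run through $T_1,T_2,\dots$ with independent Exp$(\theta)$ holding times. It is a stationary chain with generator $G$. If $E$ is Exp$(\theta)$, then $1-e^{-E}$ is Beta$(1,\theta)$, so we may take
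\begin{equation}\label{occ}
\nu=\int_0^\infty e^{-t}\delta_{X_t}\,dt.
\end{equation}
This is a form of the known description of $\nu$ by a piecewise deterministic process \cite{BC}, \cite{LST}.

For $k\ge1$, let $q_k$ be the density of $Q^k$ obtained by iterating $q$. Let $q_0(x,y)=1/\mu(\{y\})$ if $x=y$ is an atom of $\mu$, and $q_0(x,y)=0$ otherwise. The resolvent density is
\begin{equation}\label{res}
r_s(x,y)=\sum_{k\ge0}\frac{s\theta^k}{(s+\theta)^{k+1}}\,q_k(x,y),\qquad s>0.
\end{equation}
On a countable space, $r_s(x,y)=(R_s)_{xy}/\mu_y$, where $R_s=(I-G/s)^{-1}$.

\begin{defi}[Bridge]
Suppose $0<r_j(x,y)<\infty$. A $j$-bridge from $x$ to $y$ is the following random path. Choose $k$ with probability proportional to the $k$th term of $r_j(x,y)$. Run $Q$ for $k$ steps from $x$, conditioned to end at $y$. Hold each of the $k+1$ states for an independent Exp$(j+\theta)$ time.
\end{defi}

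For a $j$-bridge $(X_t)$ of duration $\Delta_j$, and a bounded function $f$, we write
$$A_j=\int_0^{\Delta_j}e^{-t}f(X_t)\,dt,\qquad B_j=e^{-\Delta_j}.$$
Summing over $k$ gives
\begin{equation}\label{lap}
\E\, e^{t\Delta_j}=\frac{j}{j-t}\,\frac{r_{j-t}(x,y)}{r_j(x,y)},\qquad t<j.
\end{equation}

Next, let $W=(W_1,\dots,W_{n-1})$ be an array of $n\times n$ matrices with positive entries. We call the elements of $[n]$ labels. For $x\in[n]^n$, put $w(x)=\prod_{j<n}W_j(x_{j+1},x_j)$. With $\sigma$ ranging over permutations of $[n]$, define
\begin{equation}\label{ZZ}
Z=\sum_\sigma w(\sigma),\qquad
\widehat Z=\frac{n!}{n^n}\min_{z\in(0,\infty)^n}\frac{\sum_{x\in[n]^n}w(x)\,z_{x_1}\cdots z_{x_n}}{z_1\cdots z_n}.
\end{equation}
The last sum is evaluated by a product of matrices. The logarithm of the ratio is convex in $\log z$, and its minimizer is unique up to a scalar (Section \ref{pf1}).

\begin{defi}[Balanced chain]
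The balanced chain of $W$ is the law $M(x)\propto w(x)z_{x_1}\cdots z_{x_n}$ on $[n]^n$, where $z$ is a minimizer in \eqref{ZZ}.
\end{defi}

Under $M$, the sequence $x_n,\dots,x_1$ is a Markov chain. Minimality says that each label is visited once on average. For a random variable $H$ defined along with this chain, put
$$\Var^\perp_M(H)=\min_{u:[n]\to\mathbb R}\Var_M\Big(H-\sum_{j=1}^nu(x_j)\Big).$$
This is the variance left after regression on the numbers of visits.

\section{Results on the posterior, its computation, and its fluctuations}
\label{res_sec}

Given $\nu$, let $Y_1,\dots,Y_n$ be i.i.d. with law $\nu$. Call $y\in\XX^n$ regular if every repeated value in $y$ is an atom of $\mu$. All data are regular in the setting of \cite{LS}. We begin with a description of the posterior by a latent ordering. On a countable space, formula \eqref{marg} is the moment formula of \cite{LS}.

\begin{prop}\label{prop_post}
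On the set of regular points, $(Y_1,\dots,Y_n)$ has density
\begin{equation}\label{marg}
\mathfrak m(y)=\frac1{n!}\sum_\sigma\prod_{j=1}^{n-1}r_j(y_{\sigma_{j+1}},y_{\sigma_j})
\end{equation}
with respect to $\mu^{\otimes n}$. For regular $y$ with $0<\mathfrak m(y)<\infty$, a version $\Pi$ of the posterior is obtained as follows. Draw $\sigma$ with probability proportional to its term in \eqref{marg}. Then apply \eqref{occ} to the concatenation of these independent paths:
\begin{enumerate}[(1)]
\item the time-reversed chain, run from $y_{\sigma_n}$ for an independent {\rm Exp}$(n)$ time $\Delta_n$, and read backwards;
\item for $j=n-1,\dots,1$, a $j$-bridge from $y_{\sigma_{j+1}}$ to $y_{\sigma_j}$;
\item the chain with generator $G$, started at $y_{\sigma_1}$.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{occ}, we may take $Y_a=X_{t_a}$, with $t_a$ i.i.d. Exp$(1)$ and independent of $X$. Order the times as $t_{\sigma_n}<\dots<t_{\sigma_1}$. Then $\sigma$ is uniform, and the successive gaps are independent of $\sigma$ and of each other, with laws Exp$(n),\dots,$ Exp$(1)$. In a gap of rate $j$, the chain makes $k$ steps with probability $j\theta^k/(j+\theta)^{k+1}$. Given $k$, the $k+1$ holding times are independent Exp$(j+\theta)$. Taking $k=0$ between two observations, at a point which is not an atom of $\mu$, makes the data irregular. The remaining terms are those of \eqref{res}. The Markov property gives both statements.
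\end{proof}

We always use this version $\Pi$. The difficulty now lies in the law of $\sigma$, which is treated by the following theorem.

\begin{theorem}\label{thm_scaling}
Suppose that all entries of the array $W$ lie in $[1/\kappa,\kappa]$.
\begin{enumerate}[(a)]
\item There is an absolute constant $c$ such that $|\log Z-\log\widehat Z|\le(2\kappa)^c$.
\item For fixed $\kappa$, a permutation with law exactly $w/Z$ can be drawn in an expected number of arithmetic operations bounded by a polynomial in $n$, of degree depending on $\kappa$.
\item Fix $\kappa$ and let $n\to\infty$. If $W'$ is a second such array, whose entries differ from those of $W$ by $O(n^{-1/2})$ uniformly, then
$$\log(Z'/Z)-\log(\widehat Z'/\widehat Z)\longrightarrow0.$$
\end{enumerate}
\end{theorem}

\begin{defi}[Comparability]\label{def_comp}
The prior and the regular data $y\in\XX^n$ are $\kappa$-comparable if, for some $\alpha\in(0,\infty]$,
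$$\kappa^{-1}\le(1+s/\alpha)\,r_s(y_a,y_b)\le\kappa\qquad\text{for all } a\ne b\text{ and }0<s\le n.$$
\end{defi}

Assume this, and set $W_j(a,b)=(1+j/\alpha)r_j(y_a,y_b)$ for $j\le n$. A permutation never uses a diagonal entry. When $a=b$ we therefore agree to replace the pair $(y_a,y_b)$ by $(y_1,y_2)$, both here and as the endpoints of a bridge.

Let $M$ be the balanced chain of $(W_1,\dots,W_{n-1})$. Given its labels, attach independent $j$-bridges from $y_{x_{j+1}}$ to $y_{x_j}$. For measurable $f$ with $|f|\le1$, let $\bar A_j$ and $\bar B_j$ be the means of $A_j$ and $B_j$ under $M$. Put $v_0=0$ and
$$v_j=\bar A_j+\bar B_jv_{j-1},\qquad \rho_j=\prod_{j<i<n}\bar B_i,\qquad \eta_j=n\rho_j(A_j+B_jv_{j-1}-v_j).$$
Our approximations to the posterior mean, and to $n$ times the posterior variance, are
$$\widehat\nu(f)=v_{n-1}=\sum_{j<n}\rho_j\bar A_j,\qquad
\widehat V(f)=\frac1n\Var_M^\perp\Big(\sum_{j<n}\eta_j\Big).$$

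\begin{theorem}\label{thm_main}
There is an absolute constant $c$ such that the following hold for all $\kappa$-comparable priors and data, and all measurable $f$ with $|f|\le1$.
\begin{enumerate}[(a)]
\item The marginal likelihood satisfies
$$\Big|\log\mathfrak m(y)-\log\frac{\widehat Z}{n!\prod_{j<n}(1+j/\alpha)}\Big|\le(2\kappa)^c.$$
\item For fixed $\kappa$, given the matrices $W_j$, the ordering $\sigma$ in Proposition \ref{prop_post} can be drawn exactly in expected time polynomial in $n$.
\item $\E_\Pi|\nu(f)-\widehat\nu(f)|\le(2\kappa)^cn^{-1/2}$.
\item Fix $\kappa$ and let $n\to\infty$. Then $\E_\Pi\,\nu(f)=\widehat\nu(f)+o(n^{-1/2})$, and the bounded Lipschitz distance between the posterior law of $\sqrt n(\nu(f)-\widehat\nu(f))$ and $N(0,\widehat V(f))$ tends to $0$. Both limits are uniform in the space, the prior, the data and $f$.
\end{enumerate}
\end{theorem}

We now fix the prior. Let $\XX$ be a compact metric space, let $q$ be continuous and strictly positive, and let $P_0$ be a probability measure on $\XX$. There is a unique function
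$$q^*(x,y)=\varphi(x)q(x,y)\psi(y),$$
with $\varphi,\psi$ positive and continuous, whose integral against $P_0$ in either variable is identically $1$ \cite{Beurling}, \cite{Sinkhorn}. The measure $q^*\,d(P_0\otimes P_0)$ is the static Schr\"odinger bridge from $P_0$ to itself. Let $(\xi_k)_{k\ge0}$ be the stationary Markov chain with kernel $Q^*(x,dy)=q^*(x,y)P_0(dy)$, and put
$$\varsigma^2(f)=\Var_{P_0}(f)+2\sum_{k\ge1}\Cov\big(f(\xi_0),f(\xi_k)\big).$$

\begin{theorem}\label{thm_bvm}
Let $\XX$ be compact, $q$ continuous and strictly positive, and $\theta$ fixed. Let $y_1,y_2,\dots$ be i.i.d. from a nonatomic law $P_0$, and let $f$ be bounded and measurable. Almost surely, the posterior law of $\sqrt n(\nu(f)-\Pn(f))$ converges weakly to $N(0,V(f))$, where
$$V(f)=\tfrac23\Var_{P_0}(f)+\tfrac13\varsigma^2(f).$$
\end{theorem}

The first term comes from the lengths of the sticks, and the second from the order in which the chain meets the observations. For the Dirichlet process, $q^*\equiv1$ and the two add up to $\Var_{P_0}(f)$. Write $\Phi$ for the standard normal distribution function.

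\begin{corr}\label{cor_cov}
In the setting of Theorem \ref{thm_bvm}, the following hold.
\begin{enumerate}[(a)]
\item If $\Var_{P_0}(f)>0$, the equal-tailed credible interval for $\nu(f)$ of level $2\Phi(t)-1$ covers $P_0(f)$ with limiting probability
$$2\Phi\Big(t\sqrt{V(f)/\Var_{P_0}(f)}\Big)-1\ \ge\ 2\Phi\big(t\sqrt{2/3}\big)-1.$$
At level $0.95$ the right side exceeds $0.89$.
\item If $q$ is a symmetric positive semidefinite kernel, the limiting coverage in (a) is at least the nominal level.
\item If $q$ is symmetric and $P_0$ has full support, then $V(f)=\Var_{P_0}(f)$ for all bounded $f$ if and only if $q\equiv1$, which is the Dirichlet case.
\end{enumerate}
\end{corr}

\begin{proof}
Since $\varsigma^2(f)\ge0$, we have $V(f)\ge\frac23\Var_{P_0}(f)$. The endpoints of the interval are $\Pn(f)\pm t\sqrt{V(f)/n}+o(n^{-1/2})$, and the central limit theorem gives (a).

If $q$ is symmetric, so is $q^*$, by uniqueness. Then $\varphi$ is proportional to $\psi$, and $Q^*$ is self-adjoint with norm less than $1$ on the centered functions in $L^2(P_0)$. For centered $f$,
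$$V(f)-\Var_{P_0}(f)=\tfrac23\int f\,Q^*(I-Q^*)^{-1}f\,dP_0.$$
This is nonnegative if $q$, and hence $q^*$, is positive semidefinite. It vanishes for all $f$ exactly when $q^*=1$ on the square of the support of $P_0$. With full support, $q$ is then a product of a function of $x$ and a function of $y$, and its normalization forces $q\equiv1$.
\end{proof}

\section{On the use and scope of the results}
\label{use_sec}

\noindent{\bf Types of generators.} In the first three examples, Definition \ref{def_comp} holds for every data set, with $\alpha=\infty$.

\vskip .1cm
{\it Finite networks.} Let $Q$ be a fixed irreducible kernel on a finite space, and suppose $\theta\ge\tau n$ with $\tau>0$ fixed. For a Dirichlet prior, this is the range in which the prior keeps a fixed share of the posterior mean. The entries of $R_s=(I-(\theta/s)(Q-I))^{-1}$ are positive continuous functions of $\theta/s\in[\tau,\infty)$, with positive limits at infinity. So $\kappa$ depends only on $Q$ and $\tau$.

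\vskip .1cm
{\it Tridiagonal generators.} Let neighboring bins on a path or cycle of $d\geq 3$ bins communicate at rate $\lambda\ge\tau^2nd^2$. In time $1/n$ the chain diffuses over about $\sqrt{\lambda/n}$ bins, so $\tau$ plays the role of a bandwidth. On the cycle,
$$(R_s)_{xy}=\tanh(\gamma/2)\frac{\cosh(\gamma(d/2-|x-y|))}{\sinh(\gamma d/2)},\qquad 2\cosh\gamma=2+s/\lambda,$$
and $\gamma\le\sqrt{s/\lambda}$. The path is obtained by folding a cycle of length $2d$. In both cases $r_s(x,\cdot)$ has average $1$, and it follows that $e^{-\gamma d}\le r_s\le1+\gamma d$. Hence $\kappa=e^{1/\tau}$ works for every $d$.

\vskip .1cm
{\it Tridiagonal plus Dirichlet generators.} Add to the last generator a uniform Dirichlet generator of total weight $\beta n$, with $0<\beta\le1$. Such sums also appear in the experiments of \cite{LS}. The new resolvent density is $(s\,r_{s+\beta n}+\beta n)/(s+\beta n)$, so we may take $\kappa=\max(2/\beta,1+2/\tau)$. The bound in Theorem \ref{thm_main}(c) then tends to $0$ even if $\tau$ and $\beta$ decrease as a sufficiently small power of $n$.

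\vskip .1cm
{\it Distinct observations.} Suppose $1/\kappa\le q\le\kappa$ and that no value is repeated. Then $(1+s/\theta)r_s(y_a,y_b)$ is a weighted average of the $q_k(y_a,y_b)$, $k\ge1$. So Definition \ref{def_comp} holds with $\alpha=\theta$, for every $\theta>0$.

\medskip\noindent{\bf Computing the approximation.} On a finite space, let $F$ be the diagonal matrix of $f$. For a $j$-bridge from $x$ to $y$, the Markov property gives
$$\E A_j=\frac{(R_{j+1}FR_j)_{xy}}{(j+1)(R_j)_{xy}},\qquad
\E A_j^2=\frac{2(R_{j+2}FR_{j+1}FR_j)_{xy}}{(j+1)(j+2)(R_j)_{xy}}.$$
For a constant $v$, the variable $A_j+B_jv-v$ is $A_j$ computed for $f-v$. Once $z$ is found, $\widehat\nu(f)$ therefore needs only matrix operations, and $\widehat V(f)$ needs one more least squares problem.

\medskip\noindent{\bf Some hypothesis is needed.} Take a connected graph on $n$ vertices, put the rate $\lambda=n^{-3n}$ on its edges, and observe each vertex once. For $x\ne y$, the number $(j/\lambda)(R_j)_{xy}$ is the indicator of an edge plus $O(\lambda n^2)$. By \eqref{marg}, a known multiple of $\mathfrak m(y)$ equals the number of oriented Hamiltonian paths plus $O(n^{-n})$. For general generators, it is thus NP-hard to approximate $\mathfrak m(y)$ within a constant factor.

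\medskip\noindent{\bf The range of the variance.} Let $\mu=P_0$ be uniform on $[0,1]\cup[2,3]$, and let $f$ be $1$ on one interval and $-1$ on the other. Take $q(x,y)=1+tf(x)f(y)$, with $|t|<1$. Then $q^*=q$, the covariance at lag $k$ is $t^k$, and
$$V(f)=1+\frac{2t}{3(1-t)}.$$
So $V(f)/\Var_{P_0}(f)$ takes every value in $(2/3,\infty)$, and the bound in Corollary \ref{cor_cov}(a) is sharp.

\medskip\noindent{\bf Earlier work.} Normal limits for the Pitman--Yor posterior, whose atoms are i.i.d., are in James \cite{James} and Franssen and van der Vaart \cite{FV}. With positive discount and nonatomic data, that posterior is in general inconsistent. In Theorem \ref{thm_bvm} the center and the rate are correct, and only the variance changes. The Markov stick-breaking processes of \cite{GLMP} are different objects, with the dependence placed in the weights.

The approximation of permanents by matrix scaling is developed in Linial, Samorodnitsky and Wigderson \cite{LSW} and McCullagh \cite{McC}. The minimum in \eqref{ZZ} is the capacity of a polynomial in the sense of Gurvits \cite{Gurvits}, whose lower bound assumes a stability property that we do not have. Scaling was used to guide sequential sampling by Beichl and Sullivan \cite{BS}; see also \cite{ADRS}. For Schr\"odinger bridges as limits of weighted random matchings, see Harchaoui, Liu and Pal \cite{HLP}, Ottolini and Starr \cite{OS}, and Duan, Lyu and Powell \cite{DLP}. In a matching, the weight is a product of functions of $(j,\sigma_j)$.

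For Hamiltonian cycles with a single weight matrix, Barvinok \cite{Barvinok} compares the sum with the permanent when the weights are bounded above and below. Dyer, Frieze and Jerrum \cite{DFJ} count Hamiltonian paths approximately in dense graphs. Our weights depend on $(j,\sigma_{j+1},\sigma_j)$, and we do not pass through a permanent. We split each weight into a constant and a remainder, as in the regeneration method for Markov chains \cite{Nummelin}.

\medskip\noindent{\it Discussion.} The constant $\kappa$ is in general unbounded when a weak prior meets repeated values, or when the bandwidth tends to zero. We make no claim about sampling time or normality in those cases, and we have not tried to optimize $c$.

\section{Proof of Theorem \ref{thm_scaling}}
\label{pf1}

We build a permutation one position at a time, and solve the scaling problem again at each step. A step with $m$ unused labels produces an error of order $1/m$. By postponing some positions until the end, we keep $m$ of order $n$ with high probability. The total error is then bounded, and nearly deterministic.

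In this section and the next, $C$ denotes a number at most $(2\kappa)^c$, with $c$ absolute, which may change from line to line. The symbol $C_\kappa$ may depend on $\kappa$ in any way. For $z\in\mathbb C^n$, write $\tot z=\sum_az_a$ and $z(u)=\sum_az_au_a$. Define $U_0=1$ and
$$U_j(g;z)=\sum_{x\in[n]^j}g_{x_j}\prod_{i<j}W_i(x_{i+1},x_i)\prod_{i\le j}z_{x_i}.$$
Call the parameters admissible if $z$ is a probability vector, the entries of $g$ lie in $[1/(2\kappa),\kappa]$, and those of $W$ lie in $[1/\kappa,\kappa]$. We record two facts about admissible parameters.

\vskip .1cm
{\it Fact 1.} Let $\psi_0=1$ and $\psi_i(a)=\sum_bW_i(a,b)z_b\psi_{i-1}(b)$, so that $U_j(g;z)=z(g\psi_{j-1})$. All ratios $\psi_{i-1}(b)/\psi_i(a)$ and $U_j(g;z)/U_{j-1}(g';z)$ lie in $[1/C,C]$. The law proportional to the summand of $U_j$ is that of a Markov chain $x_j,\dots,x_1$ with transition matrices
$$M_i(a,b)=\frac{W_i(a,b)z_b\psi_{i-1}(b)}{\psi_i(a)}\ \ge\ \kappa^{-2}\pi_i(b),$$
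where $\pi_i$ is the probability vector proportional to $z\psi_{i-1}$.

\vskip .1cm
{\it Fact 2.} For $m\ge j$, add to this chain independent labels $x_{j+1},\dots,x_m$ of law $z$. Each coordinate enters at most two of the factors $g,W_i$. Its law given all the others therefore has a density in $[1/C,C]$ with respect to $z$. Given the even coordinates, the odd ones are independent. Hence, for real $u$,
\begin{equation}\label{varlow}
\Var\Big(\sum_{i\le m}u_{x_i}\Big)\ge \frac mC\Var_z(u).
\end{equation}

\begin{lemma}\label{lem_an}
There is $\varrho\ge1/C$ with the following property. Let $z,g,g',W$ be complex and each within $\varrho$ of an admissible value, in the $\ell^1$ norm for $z$ and the supremum norm otherwise. On this convex set no $U_j$ vanishes, and
$$|\log U_j(g;z)-\log U_{j-1}(g';z)|\le C,$$
where the logarithms are the holomorphic branches which are real at admissible points.
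\end{lemma}

\begin{proof}
Fix an admissible point, and mark by a tilde the quantities at a complex point within $\varrho$ of it. The ratios $\phi_i=\tilde\psi_i/\psi_i$ satisfy $\phi_i=(M_i+E_i)\phi_{i-1}$, where $E_i$ has norm at most $C\varrho$ on $\ell^\infty$, by Fact 1. Put $\delta=\kappa^{-2}$ and $t_0=1$. Suppose $\phi_{i-1}=t_{i-1}(1+u)$ with $\|u\|_\infty\le1/2$, and set $t_i=t_{i-1}(1+\delta\pi_i(u))$. Then
$$\|\phi_i/t_i-1\|_\infty\le\frac{(1-\delta)/2+2C\varrho}{1-\delta/2}\le\frac12,$$
provided $2C\varrho\le\delta/4$. By induction this holds for all $i$, and $|t_i/t_{i-1}-1|\le1/2$. After decreasing $\varrho$, we get $|\tilde U_j/(t_{j-1}U_j)-1|\le3/4$ for $j\ge1$. These estimates hold along the whole segment from the admissible point. We may therefore take principal logarithms of the factors, and Fact 1 finishes the proof.
\end{proof}

Take $\varrho\le1/2$. Let $\mathcal H$ be the Banach space of bounded holomorphic functions on the open $\varrho$-neighborhood of the probability vectors in $\ell^1$, with the supremum norm. A {\it state} is a triple $s=(j,S,g)$, where $S\subseteq[n]$ has $m\ge j$ elements and $g$ is admissible. For $m\geq 1$, let $p_s$ be the uniform probability vector on $S$, and put
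$$\ell_s(z)=\frac1m\Big(\log U_j(g;z)+(m-j)\log\tot z\Big),\qquad \omega_s=(\ell_s,p_s)\in\mathcal H\times\ell^1.$$
By Lemma \ref{lem_an}, $\|\ell_s\|\le C$. With products of vectors taken coordinatewise, define
\begin{equation}\label{Ldef}
\LL(\omega_s)=\min_{h\in\mathbb R^n}\big\{\ell_s(p_se^h)-p_s(h)\big\},\qquad \widehat Z(s)=m!\,e^{m\LL(\omega_s)}.
\end{equation}
Set $\widehat Z(s)=1$ if $m=0$. Then $\widehat Z(n,[n],1)=\widehat Z$, and $\widehat Z(s)=m!$ when $j=0$, by Jensen's inequality.

\begin{lemma}\label{lem_L}
The minimum in \eqref{Ldef} is attained at a vector $h$ such that $z=p_se^h$ is a probability vector and $1/C\le e^{h_a}\le C$ for all $a$. This $z$ is unique. On the ball of radius $1/C$ about $\omega_s$, there are holomorphic maps $\omega\mapsto\LL(\omega)\in\mathbb C$ and $\omega\mapsto h(\omega)\in\ell^\infty$, bounded by $C$. They give the minimum and a normalized minimizer at every point of the ball which comes from a state, for any positive array. Finally,
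\begin{equation}\label{env}
\LL'(\omega_s)(\dot\ell,\dot p)=\dot\ell(z)-\dot p(h)\qquad\text{when }\tot{\dot p}=0.
\end{equation}
\end{lemma}

\begin{proof}
Drop the subscript $s$. The objective depends only on $h$ restricted to $S$, is invariant under adding constants, and is at least $\log p(e^h)-p(h)-C$. Its second derivative in a direction $u$ is $1/m$ times the variance in \eqref{varlow}. So it has a minimizer, unique on $S$ once $\tot z=1$. The condition for a minimum is
\begin{equation}\label{crit}
e^{h_a}\partial_a\ell(z)=1
\end{equation}
for $a\in S$. We use \eqref{crit} to define $h_a$ off $S$. The comparison of factors in Fact 2 shows that $\partial_a\ell(z)\in[1/C,C]$ for every $a$, which gives the bounds on $e^h$.

For variable $h$ and $\omega=(\ell,p)$, put
$$\Psi_a(h,\omega)=e^{h_a}\big(\partial_a\ell(pe^h)+\tot{pe^h}-1\big)-1.$$
By Cauchy's estimates, $\Psi$ is holomorphic with values in $\ell^\infty$, and bounded by $C$, on a ball of radius $1/C$ about the point just found. It vanishes at that point. Its derivative in $h$ there is $I+N$, where
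$$(Nu)_a=e^{h_a}\sum_b(\partial_a\partial_b\ell(z)+1)z_bu_b,\qquad \|Nu\|_\infty\le C\|u\|_{L^2(p)}.$$
For real $u$, \eqref{crit} and \eqref{varlow} give
$$\sum_ap_au_a\big((I+N)u\big)_a=\frac1m\Var\Big(\sum_{i\le m}u_{x_i}\Big)+z(u)^2\ge\frac1C\|u\|^2_{L^2(p)}.$$
If $(I+N)u=v$, it follows that $\|u\|_{L^2(p)}\le C\|v\|_\infty$, and then that $\|u\|_\infty\le C\|v\|_\infty$. Thus $(I+N)^{-1}$ has norm at most $C$ on $\ell^\infty$.

Cauchy's estimates also bound the first two derivatives of $\Psi$ by $C$ on a smaller ball. Hence $h\mapsto h-(I+N)^{-1}\Psi(h,\omega)$ is a contraction of a ball of radius $1/C$, for all $\omega$ in a ball of radius $1/C$ with a larger $C$. Its fixed point $h(\omega)$ is holomorphic. With $h=h(\omega)$ and $z=pe^h$, define
$$\LL(\omega)=\ell(z)+\tfrac12(\tot z-1)^2-p(h).$$
The partial derivative of the right side in $h_a$ is $p_a\Psi_a=0$, and that in $p_a$ is $1-h_a$. This proves \eqref{env}.

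If $\omega$ comes from a state, the iteration keeps $h$ real, and $\sum_az_a\partial_a\ell(z)=1$ by homogeneity. Then $0=\sum_ap_a\Psi_a=\tot z(\tot z-1)$. So $\tot z=1$ and \eqref{crit} holds, and $h$ is a minimizer by convexity.
\end{proof}

\noindent{\bf The sequential construction.} Put $\gamma=1/(2\kappa)$, and expand $w(\sigma)$ by writing each factor as $\gamma+(W_j-\gamma)$. Say that an edge of the path is cut if the term $\gamma$ is chosen for it. If both edges at a position are cut, the weight does not depend on the label in that position. We skip such positions and fill them at the end.

In a state $(j,S,g)$, the next position is $j$ and the unused labels are $S$. We also record whether the preceding edge was cut, in which case $g\equiv\gamma$. Start from the uncut state $(n,[n],1)$. For $j\ge2$ the moves are as follows, with $a\in S$.
\begin{center}
\begin{tabular}{llll}
move & allowed from & weight & new state\\ \hline
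place $a$ & any state & $g_a$ & $(j-1,S\setminus\{a\},W_{j-1}(a,\cdot)-\gamma)$, uncut\\
place $a$ and cut & an uncut state & $g_a$ & $(j-1,S\setminus\{a\},\gamma)$, cut\\
skip & a cut state & $\gamma$ & $(j-1,S,\gamma)$, cut
\end{tabular}
\end{center}
For $j=1$, the only moves place some $a\in S$, with weight $g_a$. At $j=0$, the $m$ remaining labels fill the $m$ skipped positions in any of $m!$ ways. Thus $Z$ is the sum, over sequences of moves, of the product of their weights times the final $m!$.

Let $z$ be the vector of Lemma \ref{lem_L} at the state $s$. For a move to $s'=(j-1,S',g')$, write $U=U_j(g;\cdot)$ and $U'=U_{j-1}(g';\cdot)$. Give a move which places $a$ the probability $g_az_aU'(z)/U(z)$, and a skip the probability $\gamma U'(z)/U(z)$. These sum to $1$, by the definition of $U_j$ and the linearity of $U_{j-1}$ in $g'$ for $j\ge2$. Each allowed placement has probability at least $1/(Cm)$, and an allowed skip at least $1/C$. Define the error $\varepsilon$ of a move by
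$$(\text{weight})\cdot\widehat Z(s')/\widehat Z(s)=(\text{probability})\cdot e^\varepsilon,$$
and let $\EE$ be the sum of the $n$ errors. Multiplying over the moves, we find
\begin{equation}\label{IS}
Z/\widehat Z=\E\,e^{\EE}.
\end{equation}
Moreover, if the law of the moves is tilted by $e^\EE$, and the skipped positions are filled uniformly, the resulting permutation has law $w/Z$.

\begin{lemma}\label{lem_err}
\begin{enumerate}[(i)]
\item Every move from a state with $m$ labels has $|\varepsilon|\le C/m$.
\item Fix $\kappa$ and $\delta>0$. Suppose two states differ only in their sets, which have at least $\delta n$ elements and symmetric difference of size $D$. Then the laws of the next move are within $O(D/n)$ in total variation, and the errors of a common move differ by $O(D/n^2)$.
\item Suppose two admissible arrays differ by at most $t\le1/C$ entrywise, and the same moves are made for both. Then the logarithms of the probabilities of each move differ by at most $Ct$. If $m\ge C$, its errors differ by at most $Ct/m$.
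\end{enumerate}
\end{lemma}

\begin{proof}
Let $m'=|S'|$. If $m\le C$, then (i) follows from the bounds on $\LL$, $h$ and $U'/U$, after enlarging $C$. Otherwise, the definitions give $\omega_{s'}=\omega_s+\dot\omega/m'$, where
$$\dot\omega=\big(\ell_s+\log(U'/U),\ p_s-\delta_a\big)\quad\text{or}\quad \dot\omega=\big(\log(\tot{\cdot}\,U'/U),\ 0\big),$$
for a placement of $a$ or a skip respectively. By Lemma \ref{lem_an}, $\|\dot\omega\|\le C$. For a placement, \eqref{env} gives
$$m'\LL(\omega_s)+\LL'(\omega_s)\dot\omega=m\LL(\omega_s)+\log(U'/U)(z)+h_a,$$
and $e^{h_a}m'!/m!=z_a$. For a skip, $m'=m$ and the same identity holds without $h_a$. In both cases, therefore,
\begin{equation}\label{rem}
\varepsilon=m'\,\mathcal R(\omega_s,\dot\omega/m'),\qquad \mathcal R(\omega,v)=\LL(\omega+v)-\LL(\omega)-\LL'(\omega)v.
\end{equation}
By Lemma \ref{lem_L} and Cauchy's estimates, $\mathcal R$ and its derivative in $\omega$ are at most $C\|v\|^2$, and its derivative in $v$ is at most $C\|v\|$. This proves (i).

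In (ii), we may assume $D/n$ is small, since otherwise (i) suffices. Between the two states, $\omega_s$ and $\dot\omega$ change by $O(D/n)$, and $m'$ by at most $D$. So \eqref{rem} changes by $O(D/n^2)$. By Lemma \ref{lem_L}, $z$ changes by $O(D/n)$ in $\ell^1$. By Lemma \ref{lem_an}, so does $(U'/U)(z)$, uniformly over the moves. This bounds the total variation.

In (iii), Lemma \ref{lem_an} shows that $\omega_s$ and $\dot\omega$ change by at most $Ct$. The same then holds for $h$ and $\log(U'/U)(z)$. Both claims follow, the second by \eqref{rem}.
\end{proof}

\noindent{\bf Proof of (a).} In any two consecutive moves with $j\ge2$, a skip occurs with conditional probability at least $1/C$. From a state with $m$ labels, the final number of labels is $m-j$ plus the number of future skips. Either $m-j\ge m/2$ or $j\ge m/2$. A binomial tail bound thus gives $\delta\ge1/C$ such that
\begin{equation}\label{reserve}
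\text{at least $\delta m$ labels remain to the end, with probability at least }1-Ce^{-m/C}.
\end{equation}
Apply this at the initial state. On the event in \eqref{reserve}, $|\EE|\le C$ by Lemma \ref{lem_err}(i). Always $|\EE|\le C\log n$, since $m\ge j$. Hence $\E|\EE|\le C$ and $\E e^\EE\le e^C+Cn^Ce^{-n/C}$. The logarithm of the last bound is at most a power of $2\kappa$, uniformly in $n$. Now use \eqref{IS}, with Jensen's inequality for the lower bound. \qed

\medskip
\noindent{\bf Proof of (b).} The objective in \eqref{Ldef} and its gradient are computed by matrix products. The minimizer lies in the box $\|h\|_\infty\le\log C$. There, by \eqref{varlow}, the objective is strongly convex on $S$ modulo constants, with condition number polynomial in $n$. Projected gradient descent finds $z$ in polynomial time, accurately enough that each move probability has relative error at most $1/n$.

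Run the construction with these approximate vectors $z$. For the sequence of moves obtained, compute exactly the ratio of its weight, including the final $m!$, to the probability used. This ratio always lies between $n^{-C}\widehat Z$ and $n^C\widehat Z$. Rejection sampling therefore gives the exact law after at most $n^{C}$ trials on average. \qed

\medskip
\noindent{\bf Proof of (c).} We first show that
\begin{equation}\label{varE}
\Var(\EE)\le C_\kappa/n.
\end{equation}
Call a state large if it has at least $\delta n$ labels, with $\delta$ from \eqref{reserve}. Make two different moves from a large state. Continue both constructions, coupling their moves maximally at each step. Stop if either has fewer than $\delta^2n/2$ labels, which has exponentially small probability by \eqref{reserve}.

Let $I_t$ indicate that the $t$th subsequent moves differ, with $I_0=1$, and $I_t=0$ after stopping. Up to stopping, the symmetric difference of the two sets has size $D_t\le2\sum_{i\le t}I_i$. If $I_t=0$, the states differ only in their sets, and Lemma \ref{lem_err}(ii) applies. If $I_t=1$, there are at least $\delta^2n/2-D_t$ common labels $a$, and both constructions give `place $a$' probability at least $1/(Cn)$. So, for some $\delta'>0$ depending on $\kappa$,
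$$\E[I_{t+1}\mid\text{past}]\le(1-\delta')I_t+\frac{C_\kappa}n\sum_{i\le t}I_i.$$
Let $e_t=\sum_{i\le t}\E I_i$. Summing gives $\delta'e_{t+1}\le1+(C_\kappa/n)\sum_{i\le t}e_i$. By the discrete Gronwall inequality, $e_t\le C_\kappa$ for $t\le n$.

By Lemma \ref{lem_err}, the errors at step $t+1$ differ by at most $C_\kappa(I_t+I_{t+1})/n+C_\kappa D_t/n^2$. The errors of the two initial moves are $O(1/n)$, and always $|\EE|\le C\log n$. Hence the two conditional expectations of $\EE$ differ by at most $C_\kappa/n$. This bounds the increments of the Doob martingale of $\EE$ at large states. Other states are reached with exponentially small probability, and \eqref{varE} follows.

As in (a), $\EE$ is bounded off an exponentially unlikely event, on which $e^{|\EE|}\le n^C$. So \eqref{IS} and \eqref{varE} give
$$\log(Z/\widehat Z)=\E\,\EE+o(1),\qquad \log(Z'/\widehat Z')=\E'\EE'+o(1),$$
where primes refer to $W'$. By Lemma \ref{lem_err}(iii), the likelihood ratio of each move under the two arrays is $1+O(n^{-1/2})$. Each step thus has relative entropy $O(1/n)$, and the two laws of the whole sequence have bounded relative entropy in either direction. It follows that the event $|\EE-\E\,\EE|\le n^{-1/4}$ has probability tending to $1$ under the second law as well. Under that law, with probability tending to $1$, we also have $|\EE'-\E'\EE'|\le n^{-1/4}$ and only large states. On a sequence with all three properties, $|\EE-\EE'|=O(n^{-1/2})$ by Lemma \ref{lem_err}(iii). Therefore $\E\,\EE-\E'\EE'\to0$. \qed

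\section{Proof of Theorem \ref{thm_main}}
\label{pf2}

Under $\Pi$, the ordering $\sigma$ has law $w/Z$. Parts (a) and (b) thus follow from Proposition \ref{prop_post} and Theorem \ref{thm_scaling}. For the rest, we first treat sums along the ordering, and then show that $\nu(f)$ is nearly such a sum. We write $\E[\,\cdot\mid a,b]$ for expectation given that the labels in positions $j+1$ and $j$ are $a$ and $b$.

\begin{lemma}\label{lem_tilt}
Let $W$ be an array with entries in $[1/\kappa,\kappa]$. Given the labels, let $\zeta_1,\dots,\zeta_{n-1}$ be independent real variables, where the law of $\zeta_j$ depends only on the labels in positions $j+1$ and $j$. Suppose $\E[e^{|\zeta_j|/C}\mid a,b]\le2$.
\begin{enumerate}[(i)]
\item Let $W_j^\lambda(a,b)=W_j(a,b)\E[e^{\lambda\zeta_j}\mid a,b]$ and $\Gamma(\lambda)=\log(\widehat Z^\lambda/\widehat Z)$. For real $|\lambda|\le1/C$,
$$\Big|\Gamma(\lambda)-\lambda\,\E_M\sum_j\zeta_j-\frac{\lambda^2}2\Var_M^\perp\Big(\sum_j\zeta_j\Big)\Big|\le Cn|\lambda|^3,$$
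and $\Var_M^\perp(\sum_j\zeta_j)\le Cn$.
\item Suppose $\E_M\zeta_j=0$ for all $j$, and $\sum_jc_j^2\le1$. When the labels have law $w/Z$, we have $\E\exp(C^{-1}\sum_jc_j\zeta_j)\le e^C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For complex $|\lambda|\le1/C$, the array $W^\lambda$ is holomorphic and within $C|\lambda|$ of $W$. By Lemmas \ref{lem_an} and \ref{lem_L}, $\Gamma$ extends holomorphically to a disc of radius $1/C$, where $|\Gamma|\le Cn$. It remains to identify two derivatives. For real $\lambda$, substituting $ze^{-u}$ in \eqref{ZZ} gives
\begin{equation}\label{Gam}
\Gamma(\lambda)=\min_u\log\E_M\exp\Big(\lambda\sum_j\zeta_j-\sum_ju(x_j)+\sum_au(a)\Big).
\end{equation}
There is a smooth minimizer $u_\lambda$ with $u_0=0$. The derivative of the objective in $u$ vanishes at the origin, because $M$ is balanced. So $\Gamma'(0)=\E_M\sum\zeta_j$, and $\Gamma''(0)=\Var_M(\sum\zeta_j-\sum\dot u_0(x_j))$. Comparison with the competitors $\lambda u$ shows that $\dot u_0$ minimizes this variance.

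(ii) Put $k_j(a,b)=\log\E[e^{c_j\zeta_j/C}\mid a,b]$. Jensen's inequality gives $|k_j|\le|c_j|$. Expanding the exponential gives $\E_Mk_j\le\log\E_Me^{c_j\zeta_j/C}\le c_j^2$. Apply Theorem \ref{thm_scaling}(a) to $W$ and to $(W_je^{k_j})$, and use the competitor $u=0$ as in \eqref{Gam}. The expectation to be bounded is then at most $e^C\E_M\exp\sum_jk_j(x_{j+1},x_j)$.

Reveal $x_n,\dots,x_1$ in turn, and put $c_n=0$. By Fact 1, the martingale increment of $\sum k_j$ at $x_i$ is at most
$$2|c_i|+2\sum_{j<i}(1-\kappa^{-2})^{i-1-j}|c_j|$$
in absolute value. The squares of these bounds sum to at most $C$. Hoeffding's lemma now gives $\E_M\exp\sum k_j\le e^C$.
\end{proof}

We return to the posterior. By \eqref{lap} and comparability,
\begin{equation}\label{dur}
\E[e^{j\Delta_j/2}\mid a,b]\le4\kappa^2,\qquad \E[B_j\mid a,b]\le\frac j{j+1}\,\frac{W_{j+1}(a,b)}{W_j(a,b)}.
\end{equation}
Jensen's inequality and $e^{-t}\le1-t+t^2/2$ then give
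\begin{equation}\label{logB}
0\le\log\bar B_j+\E_M\Delta_j\le C/j^2.
\end{equation}

\begin{lemma}\label{lem_rho}
For $1\le j<n$, we have $\rho_j\le Cj/n$ and $|\eta_j|\le C(1+j\Delta_j)$.
\end{lemma}

\begin{proof}
Put $B_{>j}=\prod_{j<i<n}B_i$, and suppose $j<n-1$. By \eqref{dur}, $\E_MB_{>j}$ is at most $(j+1)/n$ times a ratio of two sums $U_n(1;z)$. The denominator uses the matrices $W_{n-1},\dots,W_1$, and the numerator uses $W_n,\dots,W_{j+2},W_j,\dots,W_1$. Deleting one matrix from each list makes the lists equal. As $z$ is a probability vector, a deletion changes such a sum by a factor in $[\kappa^{-3},\kappa^3]$. So $\E_MB_{>j}\le Cj/n$, which is also true for $j=n-1$.

By \eqref{logB} and Jensen's inequality, $\rho_j\le e^{C/j}\E_MB_{>j}$. This proves the first bound for $j\ge C$. It extends to smaller $j$, since $\rho_j$ increases with $j$ and is at most $1$.

Since $|A_j|\le1-B_j$, we have $|v_j|\le1$ by induction. Hence $|A_j+B_jv_{j-1}-v_{j-1}|\le2\Delta_j$. The mean of this variable under $M$ is $v_j-v_{j-1}$, so $|\eta_j|\le2n\rho_j(\Delta_j+\E_M\Delta_j)$.
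\end{proof}

By \eqref{dur}, Lemma \ref{lem_tilt} applies to $\zeta_j=\eta_j$ and to $\zeta_j=j(\Delta_j-\E_M\Delta_j)$. Both are centered under $M$. In particular, $L=n^{-1}\sum_j\eta_j$ satisfies
\begin{equation}\label{L2}
\E_\Pi L^2\le C/n.
\end{equation}

\begin{lemma}\label{lem_lin}
$\E_\Pi|\nu(f)-\widehat\nu(f)-L|\le Cn^{-2/3}\log^2n$.
\end{lemma}

\begin{proof}
We may assume $n\ge C$. Let $\nu_j$ be the measure \eqref{occ} of the path from the start of the $j$-bridge onward, and $\nu_0$ that of the last piece. Then $\nu_j(f)=A_j+B_j\nu_{j-1}(f)$. Also $|\nu(f)-\nu_{n-1}(f)|\le2\Delta_n$, which has mean $2/n$. Put $J=\lceil n^{1/3}\rceil$ and $D_j=B_{>j}/\rho_j-1$. Iterating the recursion down to $J$ gives
\begin{equation}\label{tele}
\nu_{n-1}(f)-v_{n-1}-L=\frac1n\sum_{j>J}D_j\eta_j-\frac1n\sum_{j\le J}\eta_j+B_{>J}(\nu_J(f)-v_J).
\end{equation}

Let $\Lambda=C\log n$. By Lemma \ref{lem_tilt}(ii), \eqref{logB} and a union bound, with posterior probability at least $1-n^{-2}$, all intervals $I\subseteq[n-1]$ satisfy
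$$\Big|\sum_{j\in I}\eta_j\Big|\le\Lambda|I|^{1/2},\qquad \Big|\sum_{j\in I}(\Delta_j+\log\bar B_j)\Big|\le\Lambda\Big(\sum_{j\in I}j^{-2}\Big)^{1/2}.$$
Work on this event. Since $n\ge C$, we have $\Lambda\le\sqrt J$. As $\log(1+D_j)=-\sum_{j<i<n}(\Delta_i+\log\bar B_i)$, we obtain, for $k\ge1$ and $kJ\le j\le(k+1)J$,
$$|D_{kJ}|\le\frac{2\Lambda}{\sqrt{kJ}},\qquad |D_j-D_{kJ}|\le\frac{3\Lambda}{k\sqrt J}.$$
The sum of $D_j\eta_j$ over the block $kJ<j\le(k+1)J$ is therefore at most $2\Lambda^2/\sqrt k+3\Lambda^2\sqrt J/k$ in absolute value. Summing over $k\le n/J$ bounds the first term of \eqref{tele} by $Cn^{-2/3}\log^2n$. The second is at most $\Lambda\sqrt J/n$, and the third at most $6\rho_J\le CJ/n$. The exceptional event contributes at most $Cn^{-3/2}$ to the mean, by \eqref{L2} and the Cauchy--Schwarz inequality.
\end{proof}

Part (c) follows from \eqref{L2} and Lemma \ref{lem_lin}. For (d), take any sequence of $\kappa$-comparable priors and data, and of functions $f$, with $n\to\infty$. The numbers $\widehat V(f)$ are bounded, so it is enough to treat subsequences along which they converge. Fix $t\in\mathbb R$, and use $\zeta_j=\eta_j$ and $\lambda=t/\sqrt n$ in Lemma \ref{lem_tilt}(i). Theorem \ref{thm_scaling}(c), with $2\kappa$ in place of $\kappa$, gives
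$$\log\E_\Pi e^{t\sqrt nL}=\log(Z^\lambda/Z)=\Gamma(\lambda)+o(1)=\tfrac12t^2\widehat V(f)+o(1).$$
So $\sqrt nL$ has the asserted normal limit, and its mean tends to $0$. Lemma \ref{lem_lin} transfers both statements to $\sqrt n(\nu(f)-\widehat\nu(f))$. \qed

\section{Proof of Theorem \ref{thm_bvm}}
\label{pf3}

Constants now depend on $q$ and $\theta$. Almost surely the observations are distinct, so Theorem \ref{thm_main} applies with $\alpha=\theta$ and a fixed $\kappa$. By scaling, assume $|f|\le1/2$. We apply that theorem to $f_n=f-\Pn(f)$, and write $f_n(a)$ for $f_n(y_a)$. It suffices to show that, almost surely,
\begin{equation}\label{goal}
\widehat\nu(f_n)=o(n^{-1/2})\qquad\text{and}\qquad\widehat V(f_n)\to V(f).
\end{equation}

\vskip .1cm
{\it Step 1: The bridges.} A $j$-bridge between distinct points makes $k\ge1$ steps, with probability at most $\kappa^2(\theta/(j+\theta))^{k-1}$. With probability $1-O(1/j)$ it thus makes one step, and holds each endpoint for an Exp$(j+\theta)$ time. For $a\ne b$, it follows that
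\begin{equation}\label{one}
\begin{aligned}
W_j(a,b)&=q(y_a,y_b)+O(1/j), & \E[jA_j\mid a,b]&=f_n(a)+f_n(b)+O(1/j),\\
\E[B_j\mid a,b]&=1-2/j+O(1/j^2),\quad & \Var(jA_j\mid a,b)&=f_n(a)^2+f_n(b)^2+O(1/j).
\end{aligned}
\end{equation}
The estimate for $B_j$ also holds when $a=b$, and $\bar B_j$ is bounded below by \eqref{logB}. Hence $\rho_j=(j/n)^2e^{O(1/j)}$, so that
\begin{equation}\label{rhoas}
n\rho_j/j=j/n+O(1/n).
\end{equation}

\vskip .1cm
{\it Step 2: Comparison with a stationary chain.} Let $q_n^*(x,y)=\varphi_n(x)q(x,y)\psi_n(y)$ be defined as $q^*$ was, with $\Pn$ in place of $P_0$, and normalize by $\Pn(\psi_n)=1$. The equations
$$1/\varphi_n(x)=\Pn\big(q(x,\cdot)\psi_n\big),\qquad 1/\psi_n(y)=\Pn\big(\varphi_nq(\cdot,y)\big)$$
show that $\varphi_n$ and $\psi_n$ are equicontinuous, and uniformly bounded above and below. Every uniform limit point solves the equations for $P_0$. By uniqueness, $q_n^*\to q^*$ uniformly, almost surely.

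Let $W_j^\circ(a,b)=q_n^*(y_a,y_b)$ for all $j,a,b$, without the convention on the diagonal. Its balanced chain $M^\circ$ is the stationary chain with uniform marginals and transition matrix $W_j^\circ/n$. We claim that, for $H=\sum_jk_j(x_{j+1},x_j)$ and uniformly over functions $k_j$ with a given bound,
\begin{equation}\label{compare}
\E_MH=\E_{M^\circ}H+o(\sqrt n),\qquad \Var_M^\perp(H)=\Var_{M^\circ}^\perp(H)+o(n).
\end{equation}

Indeed, along a permutation the product of the factors $\varphi_n,\psi_n$ is constant, apart from two bounded end factors. By \eqref{one}, $\log(w(\sigma)/w^\circ(\sigma))$ is thus within $O(\log n)$ of a constant. So the logarithmic moment generating functions of $H$ under $w/Z$ and $w^\circ/Z^\circ$ differ by $O(\log n)$. By Theorem \ref{thm_scaling}(a), the functions $\Gamma$ and $\Gamma^\circ$ of Lemma \ref{lem_tilt}(i) also differ by $O(\log n)$, for $|\lambda|\le1$. Use their expansions at $\lambda=\pm(n^{-1}\log n)^{1/3}$, and take the difference and the sum. The means differ by $O(n^{1/3}\log^{2/3}n)$, and the variances by $O(n^{2/3}\log^{1/3}n)$. This proves \eqref{compare}.

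\vskip .1cm
{\it Step 3: The center.} We have $n\rho_jv_j=\sum_{i\le j}n\rho_i\bar A_i$. This is the mean under $M$ of a sum of the uniformly bounded functions $n\rho_i\E[A_i\mid a,b]$. Under $M^\circ$, the function $f_n$ is centered, and consecutive labels coincide with probability $O(1/n)$. By \eqref{one} and \eqref{rhoas}, each term therefore has mean $O(1/n)$ under $M^\circ$. Now \eqref{compare} gives $\max_j\rho_j|v_j|=o(n^{-1/2})$. At $j=n-1$ this is the first half of \eqref{goal}. Since $|v_j|\le1$, it also gives $\max_j(j/n)|v_{j-1}|\to0$.

\vskip .1cm
{\it Step 4: The variance.} Up to an additive constant, $\eta_j=n\rho_j(A_j-(1-B_j)v_{j-1})$. By Step 3, the part involving $v_{j-1}$ is at most $o(1)j\Delta_j$ in absolute value. Thus, uniformly in $j$ and $a\ne b$, and for some constants $c_j$,
\begin{align*}
k_j(a,b):=\E[\eta_j\mid a,b]&=c_j+(j/n)\big(f_n(a)+f_n(b)\big)+o(1),\\
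\Var(\eta_j\mid a,b)&=(j/n)^2\big(f_n(a)^2+f_n(b)^2\big)+o(1).
\end{align*}
Both functions are uniformly bounded, also on the diagonal. The bridges are independent given the labels, so
\begin{equation}\label{split}
n\widehat V(f_n)=\E_M\sum_j\Var(\eta_j\mid x_{j+1},x_j)+\Var_M^\perp\Big(\sum_jk_j(x_{j+1},x_j)\Big).
\end{equation}
By \eqref{compare}, we may replace $M$ by $M^\circ$ at a cost $o(n)$. The first term is then $\frac23n\,\Pn(f_n^2)+o(n)$.

The transition matrix of $M^\circ$ is doubly stochastic, with entries at least a fixed multiple of $1/n$. It contracts centered functions in $L^2(\Pn)$ by a fixed factor, so correlations decay geometrically, uniformly in $n$. The error terms in $k_j$, including those on the diagonal, tend to $0$ in $L^2(M^\circ)$ uniformly in $j$. Their sum thus has variance $o(n)$. As $(\Var^\perp_{M^\circ})^{1/2}$ is a seminorm, the second term of \eqref{split} equals
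$$\min_u\Var_{M^\circ}\Big(\sum_{j=1}^n\Big(\frac{2j}nf_n-u\Big)(x_j)\Big)+o(n).$$
By \eqref{varlow}, we may restrict to centered $u$ in a fixed ball of $L^2(\Pn)$ containing $f_n$. Let $\varsigma_n^2$ be the asymptotic variance of $M^\circ$, a nonnegative quadratic form. Summing the covariances shows that, uniformly on this ball, $1/n$ times the displayed variance is
$$\int_0^1\varsigma_n^2(2tf_n-u)\,dt+O(1/n)=\tfrac13\varsigma_n^2(f_n)+\varsigma_n^2(f_n-u)+O(1/n).$$
The main term is smallest at $u=f_n$. Therefore
$$\widehat V(f_n)=\tfrac23\Pn(f_n^2)+\tfrac13\varsigma_n^2(f_n)+o(1).$$

Finally, by the strong law, almost surely $\Pn(f_n^2)\to\Var_{P_0}(f)$, and the signed measures $f_n\,d\Pn$ converge weakly to $(f-P_0(f))\,dP_0$. For each $k\ge1$, the $k$-step density of $q_n^*$ with respect to $\Pn$ converges uniformly to the continuous $k$-step density of $q^*$ with respect to $P_0$. So each covariance converges, and the uniform geometric decay gives $\varsigma_n^2(f_n)\to\varsigma^2(f)$. This proves \eqref{goal}. \qed

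\begin{thebibliography}{99}

\bibitem{ADRS} Y. Alimohammadi, P. Diaconis, M. Roghani and A. Saberi, Sequential importance sampling for estimating expectations over the space of perfect matchings. arXiv:2107.00850.

\bibitem{Barvinok} A. Barvinok, Partition functions for dense instances of combinatorial enumeration problems. arXiv:1305.2533.

\bibitem{BS} I. Beichl and F. Sullivan, Approximating the permanent via importance sampling with application to the dimer covering problem. {\it J. Comput. Phys.} 149 (1999), 128--147.

\bibitem{Beurling} A. Beurling, An automorphism of product measures. {\it Ann. of Math.} 72 (1960), 189--200.

\bibitem{BC} F. Bouguet and B. Cloez, Fluctuations of the empirical measure of freezing Markov chains. {\it Electron. J. Probab.} 23 (2018).

\bibitem{DLS} Z. Dietz, W. Lippitt and S. Sethuraman, Stick-breaking processes, clumping, and Markov chain occupation laws. arXiv:1901.08135.

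\bibitem{DLP} D. Duan, H. Lyu and W. Powell, Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

\bibitem{DFJ} M. Dyer, A. Frieze and M. Jerrum, Approximately counting Hamilton paths and cycles in dense graphs. {\it SIAM J. Comput.} 27 (1998), 1262--1272.

\bibitem{Ferguson} T. S. Ferguson, A Bayesian analysis of some nonparametric problems. {\it Ann. Statist.} 1 (1973), 209--230.

\bibitem{FV} S. E. M. P. Franssen and A. W. van der Vaart, Bernstein--von Mises theorem for the Pitman--Yor process of nonnegative type. arXiv:2102.06059.

\bibitem{GLMP} M. F. Gil-Leyva, A. Lijoi, R. H. Mena and I. Pr\"unster, Markov stick-breaking processes. arXiv:2601.16561.

\bibitem{Gurvits} L. Gurvits, Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. {\it Electron. J. Combin.} 15 (2008), R66.

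\bibitem{HLP} Z. Harchaoui, L. Liu and S. Pal, Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.

\bibitem{James} L. F. James, Large sample asymptotics for the two-parameter Poisson--Dirichlet process. {\it IMS Collections} 3 (2008), 187--199.

\bibitem{LSW} N. Linial, A. Samorodnitsky and A. Wigderson, A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. {\it Combinatorica} 20 (2000), 545--568.

\bibitem{LS} W. Lippitt and S. Sethuraman, On the use of Markovian stick-breaking priors. arXiv:2108.10849.

\bibitem{LST} W. Lippitt, S. Sethuraman and X. Tang, Stationarity and inference in multistate promoter models of stochastic gene expression via stick-breaking measures. arXiv:2108.10896.

\bibitem{Lo} A. Y. Lo, Weak convergence for Dirichlet processes. {\it Sankhy\=a Ser. A} 45 (1983), 105--111.

\bibitem{McC} P. McCullagh, An asymptotic approximation for the permanent of a doubly stochastic matrix. arXiv:1205.5723.

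\bibitem{Nummelin} E. Nummelin, A splitting technique for Harris recurrent Markov chains. {\it Z. Wahrsch. Verw. Gebiete} 43 (1978), 309--318.

\bibitem{OS} A. Ottolini and S. Starr, Pal's permanent conjecture: proof for block uniform matrices. arXiv:2605.25274.

\bibitem{JS} J. Sethuraman, A constructive definition of Dirichlet priors. {\it Statist. Sinica} 4 (1994), 639--650.

\bibitem{Sinkhorn} R. Sinkhorn, A relationship between arbitrary positive matrices and doubly stochastic matrices. {\it Ann. Math. Statist.} 35 (1964), 876--879.

\end{thebibliography}

\end{document}
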